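# Parallel Piecewise Linear Approximation in Learned Index Structures: Worst-Case and Synchronization Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned indexes are built in parallel by splitting the keys into $t$ chunks and fitting an error-bounded piecewise linear approximation ($\epsilon$-PLA) to each. With optimal fitting this costs at most $t-1$ extra segments, and the same has been observed and asserted for the greedy algorithms SwingFilter and GreedyPLA. We first show that the assertion is false: two threads can turn one segment into $\Omega(n/\epsilon)$. We then explain the observation by asking whether a greedy run forgets where it started. On random keys it does. Each segment multiplies the offset between two nearby runs by a random factor whose mean logarithm is an explicit constant $\lambda\approx-0.084$. The runs become identical after $(1/|\lambda|+o(1))\ln\epsilon$ segments, whereas optimal runs need $O(1)$. For i.i.d. keys, the parallel overhead therefore converges to a sum of $t-1$ independent variables whose law does not depend on the key density. Their mean tends to $0.626\ldots$ for greedy fitting and to $0.589\ldots$ for optimal fitting.

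## I. Introduction

Learned indexes such as the PGM-Index [1] and FITing-Tree [2] predict the rank of a key with line segments whose error is at most $\epsilon$. The segments come from a left-to-right scan, and each begins where its predecessor fails. A multi-threaded builder breaks this dependency by starting a fresh scan in every chunk.

Qin et al. [3] studied the cost of doing so. They proved that OptimalPLA gains at most $t-1$ segments on $t$ threads. Their measurements for SwingFilter and GreedyPLA also stayed within the thread count, and they stated that the proof extends to these algorithms.

However, a greedy segment must pass through a pivot near its first point. Moving that point moves the end of the segment, hence the next pivot, and so on through the chunk. This suggests our first question: ***Does a greedy $\epsilon$-PLA algorithm forget its starting point, and how quickly?*** The answer settles a second one: ***How many segments does parallel construction really add?*** Table I summarizes the results.

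**Table I. Results on parallel $\epsilon$-PLA. The last two rows let $n\to\infty$ and then $\epsilon\to\infty$.**

| Work | Algorithm and keys | Extra segments | Segments until a thread rejoins the serial run |
|---|---|---|---|
| [3] | Optimal, any keys | $\le t-1$ | Not studied |
| **Ours** | Greedy, worst case | $(1-1/t)\,n/(\epsilon+2)$ can occur | May never rejoin |
| **Ours** | Optimal, i.i.d. keys | Binomial, mean $\approx0.589(t-1)$ | $O(1)$ |
| **Ours** | Greedy, i.i.d. keys | Exponential tails, mean $\approx0.626(t-1)$ | $\approx11.9\ln\epsilon$ |

We make three contributions.

- **C1:** We give keys on which serial greedy fitting uses one segment, while every thread but the first uses the largest number possible.
- **C2:** We compute the Lyapunov exponent of greedy fitting, prove that it is negative, and obtain the merging time with its exact leading constant.
- **C3:** Using C2, we determine the limit law of the parallel overhead. We also show that a short overlap between threads recovers the serial output exactly.

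Section II fixes definitions. Section III treats the worst case and Section IV treats random keys. Section V discusses related work and Section VI concludes.

## II. Preliminaries

### A. $\epsilon$-PLA Fitting Algorithms

Let $\epsilon\ge1$, and let $p_i=(k_i,i)$ for increasing keys $k_i$. A line *covers* a point if their vertical distance is at most $\epsilon$. We use the algorithms as described in [3], with exact arithmetic.

**Definition 1 (Runs).** For a segment starting at index $a$, the *admissible* lines are:

- all lines, for OptimalPLA [4], [5];
- the lines through the *pivot* $p_a$, for SwingFilter [6];
- the lines through the *pivot* $(p_a+p_{a+1})/2$, for GreedyPLA [5].

An admissible line is *feasible* if it covers all points of the open segment. A *run* reads points in order and *cuts* at the first point that leaves no feasible line. That point starts the next segment.

We call the last two algorithms *greedy*. Their feasible lines range from a *lower line* to an *upper line*. The upper line passes exactly $\epsilon$ above some point to the right of the pivot, called *tight*. The lower line passes exactly $\epsilon$ below its own tight point. (For GreedyPLA, $p_a$ and $p_{a+1}$ impose the same constraint.)

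A cut is *upward* if the new point lies more than $\epsilon$ above the upper line, and *downward* if it lies more than $\epsilon$ below the lower line. The excess over $\epsilon$ is the *overshoot*.

### B. Parallel Construction

The parallel algorithm starts one run in each of $t$ equal consecutive chunks. Its *overhead* is its segment count minus the serial count. Two runs *merge* when both start a segment at the same key. From then on they coincide.

### C. Limitations of Existing Theoretical Results

The bound in [3] uses the fact that any part of a valid segment is valid. This fails for greedy algorithms, because the part has a different pivot.

The sharpest average-case results concern the segment lengths of one run [7], [8]. Let $\tau$ be the longest time for which standard Brownian motion stays within distance 1 of a line through the origin. Define $\tau_{\rm opt}$ likewise with arbitrary lines. Chen [7] proved that $\tau$ has no atoms, has an exponential moment, and satisfies

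$$\mathbf E\tau=\frac{21\zeta(3)}{\pi^2},\qquad \mathbf E\tau^2=\frac{930\zeta(5)}{\pi^4}-\frac{14\zeta(3)}{\pi^2}.\tag{1}$$

The same paper gives $\mathbf E\tau_{\rm opt}^2/(\mathbf E\tau_{\rm opt})^2=1.17815\ldots$. Such results say nothing about the joint behavior of two runs on the same keys.

## III. Worst-Case Overhead of Parallel Greedy Fitting

**Theorem 2 (Worst-Case Overhead).** Let $\epsilon,q\ge1$ and $t\ge2$ be integers, and let $n=tq(\epsilon+2)$. There are $n$ integer keys in $[0,(4\epsilon+2)n]$ on which both greedy algorithms produce one segment serially and $1+(t-1)q$ segments on $t$ threads. No input gives a chunk more than $q$ segments.

*Proof.* Index the keys from 0 and put $J=4\epsilon+2$. In the first chunk let $k_i=Ji$. Split the other chunks into blocks of $\epsilon+2$ indexes. In the block starting at $a$, let
$$k_i=J(a+1)+(i-a-1).$$
The line $y=x/J$ passes through $p_0$ and $p_1$. Its error in a block is $|i-a-1|(1-1/J)\le\epsilon$, so the serial run never cuts.

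A segment starting at a block start $a$ contains the whole block, which is collinear. To cover $p_{a+\epsilon+1}$, an admissible line must reach height $a+1$ there, so its slope is at least $1/(2\epsilon+1)=2/J$. At the first key of the next block it then predicts at least $a+2(\epsilon+2)$, an error greater than $\epsilon$. Hence every later thread cuts at every block.

Finally, on any input the line through the pivot and $(k_{a+\epsilon+1},a+1)$ takes values in $[a,a+1]$ on $k_a,\dots,k_{a+\epsilon+1}$ and covers those points. Every segment but the last therefore has at least $\epsilon+2$ points. ∎

## IV. Synchronization on Random Keys

The argument has three parts.

1. Sections IV-A and IV-B introduce the Brownian limit and compute its contraction rate.
2. Sections IV-C to IV-E prove that discrete runs merge at this rate.
3. Section IV-F derives the parallel overhead for general densities.

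### A. Key Assumptions

Until Section IV-F, the gaps between keys are independent $\mathrm{Exp}(1)$ variables. Up to a scale factor, which the algorithms ignore, this is exactly the law of sorted uniform keys. The letters $C,c$ denote positive absolute constants.

Give the current key index 0 and shear the points to $x_i=k_i-k_0$, $y_i=i-x_i$. This preserves lines and vertical errors. Then $y_i=X(x_i)$ for a compensated Poisson process $X$. In the *scaled* coordinates $(x/\epsilon^2,y/\epsilon)$, $X$ converges to Brownian motion $W$ by Donsker's theorem.

The segment lengths of a run are i.i.d. copies of a variable $L$ with
$$\Pr(L>R\epsilon^2)\le Ce^{-cR}.\tag{2}$$
Indeed, each block of $\lceil16\epsilon^2\rceil$ gaps is covered by no line with probability at least $c$. For large $\epsilon$ this follows from Donsker's theorem. For bounded $\epsilon$, take $\lceil2\epsilon\rceil+1$ gaps near 1 followed by a long gap.

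### B. The Brownian Multiplier

The extreme slopes of a Brownian segment are
$$\alpha^+(s)=\min_{0<s'\le s}\frac{W_{s'}+1}{s'},\qquad \alpha^-(s)=\max_{0<s'\le s}\frac{W_{s'}-1}{s'}.$$
They first meet at time $\tau$, with a common value $\beta$. On $[0,\tau]$ the path $W_s-\beta s$ stays in $[-1,1]$. It first touches one boundary at a time $u<\tau$, and the other at $\tau$. Put
$$v=\tau-u,\qquad M=v/u,\qquad \lambda=\mathbf E\ln M.$$

Intuitively, the violated line is a lever with its fulcrum at time $u$. Raising the pivot by $\delta$ lowers the far end by $M\delta$, and the next pivot is placed at that end.

**Lemma 3 (Brownian Segments).**

(a) Almost surely, $\alpha^->\alpha^+$ after $\tau$, and $u$ is the only touching time before $\tau$.

(b) The slope $\beta$ has density $\frac12\operatorname{sech}^2b$. With $U(\kappa)=\frac{\sinh\kappa}{\kappa\cosh^2\kappa}$, $V(\kappa)=\frac{2\kappa}{\sinh2\kappa}$ and $\kappa_j=\sqrt{b^2+2s_j}$,
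$$\mathbf E\,e^{-s_1u-s_2v}=\int_0^\infty\cosh b\;U(\kappa_1)V(\kappa_2)\,db.\tag{3}$$

(c) Suppose the scaled points converge locally uniformly to $W$, and the points already in a greedy run's open segment tend to the origin. Then almost surely its next cut tends to $(\tau,W_\tau)$ with the corresponding direction, and the tight points of the violated line tend to time $u$.

*Proof.* (a) By the strong Markov property, $W$ crosses the boundary immediately after $\tau$. Suppose that $-1$, say, is touched at times $u<u'<\tau$, and take a rational $q\in(u,u')$. After $q$, the path hits the line $\alpha^+(q)s-1=\beta s-1$ by time $u'$ and crosses it immediately. This gives $\alpha^+(\tau)<\beta$, a contradiction.

(b) Started at $-1+x$, Brownian motion with drift $-b$ leaves $(-1,1)$ at a time $S$ satisfying the classical formula
$$\mathbf E[e^{-sS};\text{ exit at }1]=e^{-b(2-x)}\frac{\sinh\kappa x}{\sinh2\kappa},\qquad\kappa=\sqrt{b^2+2s}.$$
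From 0, symmetry gives $\mathbf E[e^{-sS};\text{ exit at }-1]=e^b/(2\cosh\kappa)$. The process $W_s-bs$ exits at $-1$ if $b>\beta$, and at $1$ if $b<\beta$. Thus $\Pr(\beta<b)=e^b/(2\cosh b)$, which gives the density.

Now divide the slope axis into dyadic cells $(b,b+h)$. For the cell containing $\beta$, the exit times for slopes $b+h$ and $b$ converge to the first touching times of $-1$ and $1$. Suppose slope $b+h$ exits first, at time $S$. Then $W_S-bS=-1+hS$, and this process must go on to exit at $1$. By the strong Markov property, the contribution of this case to the joint transform, divided by $h$, tends to
$$\frac{e^{-2b}\kappa_2}{\sinh2\kappa_2}\,\mathbf E[Se^{-s_1S};\text{ exit at }-1]=\frac{e^{-b}}4U(\kappa_1)V(\kappa_2).$$
The limit is dominated because $hS<2$ and $S\le\tau$. The other order gives $e^b$ in place of $e^{-b}$. Each cell contributes at most its probability under $\beta$, so we may sum over cells and obtain (3).

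(c) The extreme slopes converge to $\alpha^\pm$ locally uniformly on $(0,\infty)$. By (a), the cut time tends to $\tau$, and both extreme slopes just before it tend to $\beta$. Any limit of tight points of the violated line touches the boundary opposite to $W_\tau-\beta\tau$, so it lies at time $u$. ∎

By (3), the transforms of $u$ and $v$ decay faster than any power. Since $u,v\le\tau$, the variable $M$ has moments of all real orders.

**Theorem 4 (Negative Lyapunov Exponent).** Let $G$ be Catalan's constant, $\gamma_E$ Euler's constant, and $\phi(z)=2\ln(1+z)-(1-z)\operatorname{artanh}z-z$. Then
$$\lambda=\ln\frac{\Gamma(1/4)^4}{16\pi^2}-\gamma_E-1+\frac{4G}{\pi}+\int_0^\infty\frac{\tanh x}{x}\,\phi(\operatorname{sech}x)\,dx<-0.059.\tag{4}$$

*Proof.* Insert (3) into $\ln(v/u)=\int_0^\infty(e^{-su}-e^{-sv})\,ds/s$. Substitute $\kappa=\sqrt{b^2+2s}$ and use $\frac{2\kappa}{\kappa^2-b^2}=\frac1{\kappa-b}+\frac1{\kappa+b}$. This gives the absolutely convergent integral
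$$\lambda=\iint_{\kappa>|b|}\cosh b\,\frac{U(\kappa)V(b)-V(\kappa)U(b)}{\kappa-b}\,db\,d\kappa .$$
The integrand equals
$$\frac{P_1-P_2}{\kappa-b}-\frac{P_1}{\kappa}-\frac{P_2}{b},\qquad P_1=\frac{\sinh\kappa}{\cosh^2\kappa\,\sinh b},\quad P_2=\frac{\tanh b}{\sinh\kappa\cosh\kappa}.$$

Remove the strip $|b|<\varrho$ and let $\varrho\to0$. The second term is odd in $b$ and contributes nothing. The third contributes $2\int_0^\infty\tanh b\,\ln(\tanh b)\,db/b$.

We integrate the first term at fixed $x=\kappa-b$, as a principal value. To justify this, factor $\cosh\kappa-\cosh b$ out of $P_1-P_2$. The term becomes $\Psi\cdot(1/b+1/\kappa)$, where $\Psi$ is smooth, and $\Psi$ and its gradient decay exponentially in $\kappa$ for $|b|\le1$. So the strip contributes $O(\varrho\ln(1/\varrho))$.

Write $z=\operatorname{sech}x$, $T=\tanh x$, $h=\tanh(x/2)$ and $w=\tanh\kappa$. The identities $T-h=zh$, $1-hT=z$ and $1-T=ze^{-x}$ give
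$$\mathrm{p.v.}\!\int_{x/2}^\infty P_1\,d\kappa=\mathrm{p.v.}\!\int_h^1\frac{zw\,dw}{w-T}=z(1-h)-zT(x+\ln h),$$
$$\int_{x/2}^\infty P_2\,d\kappa=\int_h^1\frac{(w-T)\,dw}{w(1-wT)}=T\ln h+\frac{xz^2}{T}.$$
Since $T/h=1+z$ and $\ln h=-\operatorname{artanh}z$, collecting terms yields
$$\lambda=\int_0^\infty\Big[\Big(\frac zx-\frac{z^2}T\Big)-\frac{T-h}x-zT+\frac{zT}x+\frac Tx\phi(z)\Big]dx.$$
The first four integrals are classical:
$$\int\Big(\frac zx-\frac{z^2}T\Big)=\ln\frac{\Gamma(1/4)^4}{8\pi^2}-\gamma_E,\quad\int\frac{T-h}x=\ln2,\quad\int zT=1,\quad\int\frac{zT}x=\frac{4G}\pi.$$
Their signed sum is $-0.3209\ldots$, and the identity in (4) follows.

For the inequality, note that $\phi(0)=0$ and $\phi'(z)=\operatorname{artanh}z-z/(1+z)\ge0$. Also $T/x\le1$. From $\int\ln(1+z)\,dx=\pi^2/8$, $\int\operatorname{artanh}z\,dx=\pi^2/4$ and $\int z\operatorname{artanh}z\,dx=2G$, the last integral is at most
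$$\int_0^\infty\phi(z)\,dx=2G-\frac\pi2=0.2611\ldots\qquad∎$$

**Remarks.** Numerical quadrature of (4) gives $\lambda\approx-0.084$. The proofs below use only $\lambda<0$.

### C. One Step of Two Nearby Greedy Runs

Two greedy runs form a *pair* if one starts a segment at the current key 0, the other's open segment starts at $a\le0$, and both have read keys $a,\dots,0$. For $a<0$, let $\delta$ be the height of the older pivot relative to key 0, and put
$$r=\max\Big\{\sqrt{-x_a},\ \max_{a\le i\le0}|y_i|\Big\},\qquad d=\min\big\{\epsilon,\ 1+|\delta|+(r^4/\epsilon)^{1/3}\big\}.$$
A merged pair has $\delta=r=0$ and $d=1$.

A *step* from an unmerged pair reads keys until at least two cuts have been made in total. If both runs have cut, they form a new pair with parameters $\delta',r',d'$. Otherwise the step *fails*, and we set $\delta'=0$ and $d'=\epsilon$.

**Lemma 5 (One Step).** Each step has a random multiplier $m$, converging in law to $M$ as $d/\epsilon\to0$, and there is a constant $R_0$ such that the following hold.

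(a) If $R_0\le R\le(\epsilon/d)^{1/40}$, then with probability at least $1-C/R$ the step does not fail and
$$\frac1{4R^2}\le m\le8R^2,\qquad\big||\delta'|-m|\delta|\big|\le R^4+\frac d{R^4},\qquad d'\le\Big(1+\frac1R\Big)(1+|\delta'|).$$

(b) For every $\bar d$ there is $p>0$ such that, for all large $\epsilon$, a step with $d\le\bar d$ ends in a merge with probability at least $p$.

*Proof.* The hypothesis of (a) gives $r\le\epsilon R^{-30}$ and $-x_a\le d\epsilon R^{-20}$. Let $\sigma$ be the index of the first cut. Let $\mathcal G$ be the event that $x_1\le R$, that $x_\sigma\le R\epsilon^2$, and that
$$|X(x)-X(x')|\le\epsilon/8\quad\text{for all }x,x'\in[0,R\epsilon^2]\text{ with }|x-x'|\le\epsilon^2/R.\tag{5}$$
By (2) and Bernstein's maximal inequality on $O(R^2)$ windows, $\Pr(\mathcal G^c)\le CR^2e^{-cR}$. We work on $\mathcal G$.

*Tight points.* Both pivots, and all points up to abscissa $\epsilon^2/R$, have height at most $\epsilon/8$ in absolute value. So no cut occurs there. Both pivots have abscissa at most $\epsilon^2/(8R)$ in absolute value.

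By (5) there is a key in $[3\epsilon^2/(4R),\epsilon^2/R]$. It confines all feasible slopes to $[-2.5R/\epsilon,\,2.5R/\epsilon]$. A point with abscissa at most $\epsilon^2/(8R)$ permits every slope in $[-3R/\epsilon,\,3R/\epsilon]$. Hence, just before $\sigma$, every tight point lies beyond $\epsilon^2/(8R)$.

*The lever.* Suppose a run cuts upward at $\sigma$. The downward case is the mirror image. Let $\ell$ be its upper line just before $\sigma$, let $\tilde\ell$ be the other run's, and put $\psi=\tilde\ell-\ell$.

Both lines are at most $y_i+\epsilon$ at $x_i$ for $0<i<\sigma$, with equality at their own tight points. So the affine function $\psi$ has a zero $x^*$ between the two tight points. Define
$$m=\frac{x_\sigma-x^*}{x^*},\qquad\text{so that}\qquad|\psi(x_\sigma)|=m|\psi(0)|.$$
This definition does not involve $R$. We set $m=1$ where it does not apply. Lemma 3(c) and Skorokhod's representation give $m\Rightarrow M$.

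The location of the tight points gives $m\le8R^2$. Evaluating each line from its pivot gives
$$\big||\psi(0)|-|\delta|\big|\le2R+3dR^{-19}.\tag{6}$$
Thus $|\psi|\le R^4d$ on $[0,x_\sigma]$. If $j$ is the later tight point, then
$$y_\sigma-y_j>2\epsilon-R^4d-(3R/\epsilon)(x_\sigma-x_j).$$
By (5) this forces $x_\sigma-x_j\ge\epsilon^2/(4R)$, so $m\ge1/(4R^2)$.

*Overshoots.* Relative to a line of slope $\alpha\in[-\frac12,\frac12]$, a gap $g$ changes the height by $1-(1+\alpha)g$. An upward overshoot is therefore at most 1. By memorylessness, a downward overshoot has law $(1+\alpha)\mathrm{Exp}(1)$. Discarding probability $Ce^{-cR}$, we may assume that both overshoots in the step are at most $R$.

*The second cut.* If both runs cut at $\sigma$, both cuts are upward. Then $|\psi(x_\sigma)|\le R$, $\delta'=0$ and $d'=1$, and (a) follows from (6).

Otherwise put $H=1+\tilde\ell(x_\sigma)+\epsilon-y_\sigma$. Then $1\le H\le2R^4d$ and $|H-\psi(x_\sigma)|\le R$. Let $N=\lceil R^2H^2\rceil$. Given the keys up to $\sigma$, the next $N$ keys have the following properties with probability at least $1-C/R$:

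- the walk $y_i-y_\sigma$ goes above $2H$ and below $-2H$;
- it stays within $\pm R^2H$;
- the abscissa advances by at most $2N$, and the first gap is at most $R$.

The first uses the standard bound $\Pr(\max_{i\le N}S_i\le h)\le C(1+h)/\sqrt N$ for a fixed centered walk of finite variance. The others use the inequalities of Kolmogorov and Chebyshev.

Over these keys $\tilde\ell$ changes by at most $6RN/\epsilon\le HR^{-30}$. The points stay close to $\tilde\ell+\epsilon$, so they neither change the survivor's upper line nor cause a downward cut. The survivor thus cuts upward at one of them. Meanwhile a horizontal line stays feasible for the other run's new segment. Therefore
$$\big||\delta'|-H\big|\le2R+HR^{-30},\qquad r'\le2R^2H.$$
With (6), the first estimate gives the bound on $\delta'$. Together they give $r'\le6R^3(1+|\delta'|)$ and $r'/\epsilon\le4R^{-34}$, and hence the bound on $d'$.

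*Part (b).* Fix a large $R$. Before key $j$ is read, each run has a threshold such that it cuts downward exactly when the next gap exceeds it. Let $\mathcal E_j$ be the event that no cut has occurred yet and the two thresholds differ by at most $2R^4\bar d$.

On $\mathcal G$, a downward first cut at $j$ implies $\mathcal E_j$, because $|\psi|\le R^4\bar d$ and the slopes are at most $\frac12$ in absolute value. On $\mathcal E_j$, a gap that exceeds the smaller threshold exceeds both with conditional probability at least $e^{-2R^4\bar d}$. Summing over $j$,
$$\Pr(\text{merge})\ge e^{-2R^4\bar d}\Pr(\mathcal G,\text{ first cut downward})\ge\tfrac14e^{-2R^4\bar d}$$
for large $\epsilon$, by Lemma 3(c) and symmetry. ∎

### D. Bringing Two Runs Close

Now consider two runs of the same algorithm in arbitrary states, which read the same gaps from the current key on.

**Lemma 6 (Attempts).** In each case below there is a stopping rule, called an *attempt*, during which each run cuts at most four times. It succeeds with probability bounded below, uniformly in the states and in $\epsilon$.

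(a) For a greedy algorithm, fixed $\eta'>0$ and large $\epsilon$, success means a pair with $d\le\eta'\epsilon$.

(b) For OptimalPLA and large $\epsilon$, success means a merge.

(c) For any of the algorithms and $\epsilon\le\epsilon_1$, with $\epsilon_1$ fixed, success means a merge. The attempt reads a bounded number of keys.

*Proof.* For (a) and (b), use scaled coordinates. We ask $X$ to stay within a small distance $\nu$ of a polygonal path with at most seven pieces, and give up at the first key where it has not. By Donsker's theorem, the increments of $X$ follow each piece within $\nu/7$ with conditional probability bounded below. A segment that starts on a piece is not cut on that piece, since a parallel line remains feasible.

First follow horizontal unit pieces until one contains no cut. Each run cuts at most once along this horizontal line, so three pieces suffice. All feasible lines now have slope at most 3 and current height at most 2.

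Next follow slope 10 for two time units. Both runs cut in the first unit and not again. Shear and translate so that this piece is $y=0$ on $[-2,0]$. Both open segments start in $[-2,-1]$.

(a) Follow a large slope $K$ for time $3/K$. For either run, the line through the pivot that rises by $1-2\nu$ by time $3/K$ stays feasible until the points exceed height $2-O(\nu+1/K)$. Conversely, every feasible line has height at most $1+O(\nu+1/K)$ on this piece. So both runs cut on it, at heights $2+O(\nu+1/K)$. At the later cut they form a pair with $|\delta|\le r=O(\nu+K^{-1/2})\epsilon$. Choose $\nu$ small and $K$ large.

(b) Follow the zigzag through $(1,1-\nu)$, $(2,\nu-1)$ and $(3,1-\nu)$. The line $y=0$ stays feasible. Any line covering the zigzag points is $O(\nu)$ on $[-2,3]$, so it also covers the earlier points of both open segments. The runs now have the same feasible lines, and their next cuts coincide.

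(c) Let $q=\lceil2\epsilon_1\rceil+1$. Ask for blocks of $q+1$ gaps in $[1,1+1/(3q+3)]$ until a block contains no cut. The heights $y_i$ vary by at most 1 over three blocks, so each run cuts at most once and three blocks suffice. In the original coordinates, every feasible line now has slope at least $(q-2\epsilon)/(2q)\ge1/(2q)$. One gap greater than $2q^2$ makes both runs cut. ∎

### E. Synchronization for Uniform Keys

Let $Z$ be the number of cuts that one of the runs makes until they merge. Let $\Delta$ be the largest absolute difference ever reached between their cut counts.

**Theorem 7 (Synchronization).** Consider two runs of the same algorithm in arbitrary states.

(a) They merge almost surely, and $\Pr(\Delta>k)\le Ce^{-ck}$ for all $\epsilon\ge1$.

(b) For OptimalPLA, $\Pr(Z>k)\le Ce^{-ck}$ for all $\epsilon\ge1$.

(c) For both greedy algorithms, $Z\le(1/|\lambda|+o(1))\ln\epsilon$ with probability tending to 1 as $\epsilon\to\infty$, uniformly in the states.

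(d) If two greedy runs start $j$ keys apart on one sequence and $j/\epsilon^2\to s\in(0,\infty)$, then $Z/\ln\epsilon\to1/|\lambda|$ in probability.

*Proof.* For OptimalPLA, and for bounded $\epsilon$, repeat the attempts of Lemma 6. It remains to treat greedy runs with large $\epsilon$.

*Contraction.* By Theorem 4, for small $\theta\in(0,1/40)$ we can choose $\rho$ with $\mathbf EM^\theta<\rho<1$. Lemma 5(a) gives $d'\le R^5d$ with probability at least $1-C/R$. Since $d'\le\epsilon$ always,
$$\Pr(d'>zd)\le Cz^{-1/40}\qquad(z\ge1).$$
So $(d'/d)^\theta$ is uniformly integrable. The same lemma shows that $(d'/d-m)_+\to0$ in probability as $d\to\infty$ and $d/\epsilon\to0$. Hence there are constants $\bar d$ and $\eta<1$ such that
$$\mathbf E\,d'^\theta\le\rho\,d^\theta\quad\text{if }\bar d<d\le\eta\epsilon,\qquad\mathbf E\,d'^\theta=O(1)\quad\text{if }d\le\bar d.\tag{7}$$

A *descent* performs steps until the runs merge or $d>\eta\epsilon$. Start one from $d\le\eta'\epsilon$. By (7) and optional stopping, it exceeds $\eta\epsilon$ before reaching $[1,\bar d]$ with probability at most $(\eta'/\eta)^\theta$. It stays in $(\bar d,\eta\epsilon]$ for $k$ steps with probability at most $\rho^k\epsilon^\theta$.

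By Lemma 5(b), the number of visits to $[1,\bar d]$ has a geometric tail. By (7), the excursion after each visit has a geometric length tail and exceeds $\eta\epsilon$ with probability $O(\epsilon^{-\theta})$. Thus the descent merges with probability at least $1-(\eta'/\eta)^\theta-o(1)$. Its length is at most $(\theta/|\ln\rho|)\ln\epsilon$ plus a term bounded in probability.

*Parts (a) and (c).* Fix a small $\eta'$. Proceed in rounds, each consisting of an attempt followed, on success, by a descent. The number of rounds has a geometric tail, uniformly in $\epsilon$. In every step of a descent except possibly the last, each run cuts exactly once. So within a round the difference of the cut counts moves by at most 6. This proves (a).

For (c), take $\eta'$ so small that the first descent merges with probability close to 1. The number of earlier cuts is bounded in probability. Finally, $\theta/|\ln\rho|$ can be made arbitrarily close to $1/|\lambda|$, since $\ln\mathbf EM^\theta=\theta\lambda+O(\theta^2)$.

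*Part (d): no early coincidence.* By Lemma 3(c), any fixed number of cuts of the two runs converge to the cuts of Brownian runs started at $0$ and $s$. We claim that these Brownian runs almost surely never share a segment start.

The first run misses $s$ because $\tau$ has no atoms. At a first common cut, the path would lie on the violated boundary lines of two segments with different starts. These lines are almost surely distinct, because the slope of the later segment has a density given the past at its start. Both lines are determined at some rational time before the cut. Given the past at that time, $W$ passes through their intersection with probability zero. A countable union proves the claim.

Now take the first successful attempt and one further step, and call the resulting parameters $\delta_1,d_1$. The number of cuts so far is bounded in probability. Use the claim, and Lemma 5(a) with $R=\eta'^{-1/40}$. By choosing first $\eta'$ and then $\eta''$ small, we obtain, with probability arbitrarily close to 1 for large $\epsilon$,
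$$\eta''\epsilon\le d_1\le\eta'^{7/8}\epsilon,\qquad d_1\le2|\delta_1|.$$

*Part (d): no fast descent.* Fix a small $\gamma>0$. Consider a pair with $|\delta|\ge\epsilon^\gamma$ and $d\le\min(2|\delta|,\eta\epsilon)$. Put $R_*=\min(d,\epsilon/d)^{1/40}$ and $Q=|\delta'|/|\delta|$. For $R_0\le R\le R_*$, Lemma 5(a) gives
$$|Q-m|\le4R^{-4}\quad\text{and}\quad Q\ge1/(8R^2)$$
with probability at least $1-C/R$. Call the step *exceptional* if $Q<1/(8R_*^2)$ or $d'>2|\delta'|$. This has probability at most
$$C/R_*\le C(d/\epsilon)^\theta+C\epsilon^{-\gamma/40}.$$
Outside that event, $Q^{-\theta}$ is uniformly integrable. Fix $\rho_+>\mathbf EM^{-\theta}>1$. After decreasing $\eta$, which we do before choosing $\eta'$, we have $\mathbf E[Q^{-\theta};\text{ not exceptional}]\le\rho_+$ for large $\epsilon$.

Run $k=\lfloor(1-2\gamma)\theta\ln\epsilon/\ln\rho_+\rfloor$ steps, stopping at the first of three events.

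1. We reach $d>\eta\epsilon$. This has probability at most $(\eta'^{7/8}/\eta)^\theta$.
2. A step is exceptional. By (7), this has probability at most $C\eta'^{7\theta/8}/(1-\rho)+Ck\epsilon^{-\gamma/40}$.
3. We reach $|\delta|<\epsilon^\gamma$ without an exceptional step. By Markov's inequality, this has probability at most $k\rho_+^k(2\epsilon^{\gamma-1}/\eta'')^\theta=o(1)$.

All three bounds are small, and the runs cannot merge unless one of these events occurs. So $Z\ge k$ with probability tending to 1. As $\theta/\ln\rho_+$ can be made arbitrarily close to $1/|\lambda|$, this and (c) prove (d). ∎

### F. Parallel Overhead for Arbitrary Keys

**Theorem 8 (Overhead for i.i.d. Keys).** Fix $\epsilon\ge1$ and $t\ge2$. Draw $n$ keys independently from a density $f$ that is continuous and positive at its quantiles of orders $1/t,\dots,(t-1)/t$. As $n\to\infty$, the overhead converges in law to $D_1+\dots+D_{t-1}$. The $D_j$ are independent copies of a variable $D$ whose law depends only on $\epsilon$ and the algorithm. Moreover:

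(a) $\Pr(|D|>k)\le Ce^{-ck}$, and
$$\mathbf ED=\frac{\mathbf E[L(L-1)]}{2(\mathbf EL)^2}\ \xrightarrow[\epsilon\to\infty]{}\ \begin{cases}\dfrac{465\zeta(5)-7\pi^2\zeta(3)}{441\zeta(3)^2}=0.626\ldots&\text{(greedy)},\\[2mm]0.589\ldots&\text{(optimal)}.\end{cases}$$

(b) For OptimalPLA the limit law is binomial. For greedy algorithms and $\epsilon$ above an absolute constant, the limit exceeds $t-1$ with probability at most $e^{-c(t-1)}$.

(c) For each thread after the first, the number of cuts until it merges with the serial run has a limit law as $n\to\infty$. For greedy algorithms, that limit divided by $\ln\epsilon$ tends to $1/|\lambda|$ in probability as $\epsilon\to\infty$.

*Proof.* *One boundary.* Take a two-sided sequence of exponential gaps. Start a run $A_w$ at key $-w$ and a run $B$ at key 0. Let $D^{(w)}$ be the number of segment starts of $B$ in $[0,w)$ minus that of $A_w$.

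By Lemma 6(c), a run that reaches key $-w$ in any state merges with $A_w$ before key 0, and $B$ merges with $A_w$ before key $w$, with probability tending to 1 uniformly. Hence $D^{(w)}$ converges in probability to some $D$, and the merging time of $B$ converges too. Since $|D^{(w)}|\le\Delta+1$, Theorem 7(a) gives the tail bound and convergence of the means.

*General densities.* At a boundary with quantile $q$, condition on all keys up to $w$ places before it. The last of them tends to $q$ in probability, and the remaining keys are an i.i.d. sample from $f$ restricted to its right. The next $2w$ gaps, multiplied by $nf(q)$, therefore have a conditional density converging to that of independent $\mathrm{Exp}(1)$ variables. By Scheffé's lemma, the convergence holds in total variation.

So the $t-1$ windows are asymptotically independent, and each is asymptotically independent of the serial state at its left end. When the two merges above occur in every window, the overhead is exactly the sum of the windows' values of $D^{(w)}$. Let $n\to\infty$ and then $w\to\infty$.

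*Part (a).* The law of $L$ is aperiodic, since runs started at adjacent keys merge. Write $\mu=\mathbf EL$. By the renewal theorem [9, Ch. XIII], the expected number of starts among the first $w$ keys is
$$N(w)=\frac w\mu+\frac{\mathbf E[L(L-1)]}{2\mu^2}+o(1).$$
Now use $\mathbf ED^{(w)}=2N(w)-N(2w)$. For greedy runs, Lemma 3(c) and (2) show that the moments of $L/\epsilon^2$ tend to those of $\tau$, so (1) applies. For OptimalPLA, the first two moments tend to those of $\tau_{\rm opt}$ [8, Theorem 3.1].

*Part (b).* For OptimalPLA, $D^{(w)}$ is a two-thread overhead, so it lies in $\{0,1\}$ by [3]. For greedy runs with large $\epsilon$, (a) gives $\mathbf Ee^{s(D-1)}\le1-0.3s+Cs^2$ for small $s>0$. Apply Chernoff's bound.

*Part (c).* The upper bound is Theorem 7(c). For the lower bound, decompose according to the last start $-j\le0$ of $A_w$. Let $Z_j$ be the merging time of runs started at $-j$ and 0. By the renewal theorem, the limiting probability of merging within $k$ cuts is
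$$\frac1\mu\sum_{j\ge0}\Pr\big(\text{the segment from }-j\text{ contains key }0,\ Z_j\le k\big).$$
Take $k=(1-\gamma)\ln\epsilon/|\lambda|$ with $\gamma>0$. The summand tends to 0 when $j/\epsilon^2\to s>0$, by Theorem 7(d). It is at most $Ce^{-cj/\epsilon^2}$, by (2). Since $\mu=\Theta(\epsilon^2)$, dominated convergence finishes the proof. ∎

**Remarks.** The overhead can be removed. Let each thread continue past its chunk until it cuts at a segment start of the next thread, and splice the outputs there. If every such merge occurs inside the next chunk, induction over the chunks shows that the result is exactly the serial segmentation. In the setting of Theorem 8 this happens with probability tending to 1. For large $\epsilon$, it costs about $\ln\epsilon/|\lambda|$ additional greedy segments of work per boundary, or $O(1)$ optimal ones.

**Takeaways.** For greedy fitting, the thread-count bound seen in [3] is a high-probability property of random keys and has no worst-case counterpart. A chunk boundary adds about $0.63$ segments on average, and contraction stops its effect from spreading through the chunk.

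## V. Related Work

**Piecewise Linear Approximation.** The optimal algorithm goes back to O'Rourke [4], and the greedy ones to [5] and [6]. The original Swing filter restarts at a fitted endpoint rather than at a data point. That variant behaves differently [10] and is not covered here. It is known that a greedy fitter can be far from optimal [2]. Theorem 2 instead compares a greedy algorithm with its own parallel version.

**Learned Index Theory.** Ferragina, Lillo and Vinciguerra [11] introduced the exit-time view of segment coverage. Chen [7] and Chen and Zhang [8] obtained the exact single-run constants, from which the numerical means in Theorem 8 are computed. The closest work on parallel overhead is [3]. We know of no earlier analysis of the merging of $\epsilon$-PLA runs or of the exponent $\lambda$.

**Synchronization.** Contraction on average is a standard mechanism for iterated random functions [12]. Here the map from one cut to the next is discontinuous, so Lemmas 5 and 6 replace the usual Lipschitz assumption. Letting a thread run on until it synchronizes with its neighbor is an idea from parallel Huffman decoding [13].

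## VI. Conclusion

Parallel greedy $\epsilon$-PLA can be arbitrarily worse than serial greedy $\epsilon$-PLA. On random keys, however, two runs merge after $(1/|\lambda|+o(1))\ln\epsilon$ segments, where $\lambda$ is given by (4). This yields a density-free limit law for the parallel overhead and an inexpensive way to reproduce the serial output. The constants are asymptotic, and we have not measured how quickly they are approached at practical values of $\epsilon$.
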